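\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Q{\mathbb Q}
\def\F{\mathbb F}
\def\XX{\mathcal X}
\def\UU{\mathcal U}
\def\TT{\mathcal T}
\def\GG{\mathcal G}
\def\JJ{\mathcal J}
\def\EE{\mathcal E}
\def\NN{\mathcal N}
\def\cx{\check x}
\def\cz{\check z}
\def\vp{\varphi}
\def\s{\sigma}
\def\e{\varepsilon}
\def\De{\Delta}
\def\su{\subseteq}
\def\es{\varnothing}
\def\d{\mathrm d}
\def\one{\mathbf 1}
\def\rc{r_{\mathsf C}}
\def\dd{\mathsf d}
\def\Var{\mathsf{Var}}
\def\Cov{\mathsf{Cov}}
\def\dist{\mathsf{dist}}
\def\rk{\mathsf{rk}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Persistent homology of Gibbs--Laguerre tessellations]{Persistent homology of Gibbs--Laguerre tessellations: functional limit theorems without localization or noise}
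\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goodness-of-fit tests for cellular materials can be built on the persistence diagram of a Laguerre tessellation filtered by circumradii. For Gibbsian generators, Hirsch, Krebs and Redenbach obtained a functional central limit theorem after localizing the features and adding noise to the tessellation. We remove both modifications. For soft-core interactions, the untruncated persistent Betti numbers of every degree have a Gaussian limit, in all $L^k$-spaces with $k<\infty$ and uniformly outside deterministic sets of arbitrarily small measure. The localized numbers converge uniformly over all levels without noise, also for hard-core interactions. The results allow unbounded radii, replace the intensity constraint by a spectral gap, and remain valid when the number of generators is fixed. The main tool is a polynomial stabilization bound for persistent Betti numbers that needs no assumption on percolation.
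\end{abstract}

\maketitle

\section{Introduction}

Laguerre tessellations are a standard model for foams and polycrystals. To test such a model against a single large sample, one needs statistics that respond to the shape of the cell system and whose null distribution is understood. Persistent homology supplies statistics of the first kind: it records at which scales the components, tunnels and cavities of a structure appear and disappear.

For point clouds, the distribution at fixed levels is well studied. Persistent Betti numbers are asymptotically normal for Poisson and binomial input \cite{HST,KP} and for Gibbs input \cite{HOS,HOS2}. Tada \cite{Tada} extends this to chain complexes that depend functorially on the point cloud. Skraba and Yogeshwaran \cite{SY} prove a scalar central limit theorem (CLT) for minimal spanning acycles of the Poisson--Delaunay complex. Functional CLTs have been obtained by discarding large features \cite{BCHS} or by letting the window grow in one direction only \cite{KH}.

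For tessellations, Hirsch, Krebs and Redenbach \cite{HKR} introduced a filtration in which every face enters at its circumradius. Their main result, \cite[Theorem 2]{HKR}, is a functional CLT for Gibbs--Laguerre tessellations of $\R^p$ with bounded radii and small activity. It concerns $M$-localized features of degree $p-2$, which are computed in windows of a fixed size. It also requires random edge thicknesses or randomly displaced vertices. The authors expect that localization is unnecessary, and they ask for a fixed number of generators, a weaker intensity constraint and unbounded radii \cite[Section 5]{HKR}. The recent functional CLT of Bhattacharjee, Gusakova and Hirsch \cite{BGH} allows heavy-tailed marks, but it treats Poisson generators and the marks of those generators that lie in their own cells. We are not aware of a CLT for the untruncated persistent Betti numbers of this filtration, even at a fixed level. This paper extends \cite[Theorem 2]{HKR} in three directions.

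First, noise is not needed. The edge-based and the $M$-localized persistent Betti numbers of the tessellation itself converge in the supremum norm over all levels (Theorem \ref{loc_thm}).

Second, and this is the main result, for soft-core interactions localization can be removed in every degree (Theorem \ref{main_thm}). The convergence is in $L^k$ and is uniform outside a small deterministic set of levels. There are two obstacles. A new generator destroys faces as well as creating them, so the complexes are not monotone. Moreover, the fate of a cycle may be decided far away, and no subcriticality is available to prevent this. We show that the effect of a new generator is nevertheless determined within distance $R$, except with a probability that is $O(R^{-c})$ on average over the levels.

Third, both results hold for Gibbs processes with a prescribed number of points (Theorem \ref{can_thm}), which are the generators used in the simulations of \cite{HKR}. All three theorems allow lognormal radii and a larger range of activities than \cite{HKR}.

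Several ideas come from elsewhere. The stabilization bound compares surface with volume, as Burton and Keane \cite{BK} do for percolation and Lyons \cite{Lyons} does for random complexes. Chatterjee and Sen \cite{CS} use a quantitative form of that comparison for minimal spanning trees. Bounding one kind of pivotality by another goes back to Aizenman and Grimmett \cite{AG}. The passage to a fixed number of points follows the principle that a CLT and a smoothness estimate give a local or conditional limit theorem \cite{RR,DT}.

\section{Model and main results}
\label{mod_sec}

Let $p\ge2$ and $W_n:=[0,n]^p$. A \emph{generator} is a pair $\cx=(x,r)\in\R^p\times[0,\infty)$, and its \emph{power} at $y\in\R^p$ is $|y-x|^2-r^2$. For a finite configuration $\vp$, the Laguerre cell $C(\cx,\vp)$ is the set of points at which $\cx$ has minimal power. For $\es\ne\s\su\vp$ put
$$f_\s=f_\s(\vp):=\bigcap_{\cx\in\s}C(\cx,\vp).$$
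Statements such as $\s\su W$ refer to the locations. We write $B_s(x)$ for the closed ball and $B_s:=B_s(o)$.

Our configurations are almost surely in \emph{general position}: any $p+1$ or fewer locations are affinely independent, and no $p+2$ generators have equal power at a point. Then the faces of the tessellation are the nonempty sets $f_\s$. They have dimension $p+1-\#\s$, and $f_{\s'}\su f_\s$ if and only if $\s\su\s'$. For a cube $W$ and $\vp\su W$, let $\Xi_W(\vp)$ be the complex of all faces contained in the interior of $W$. We observe $\Xi_n:=\Xi_{W_n}(\XX_n)$, where $\XX_n$ is the Gibbs process of Section \ref{cond_sec}.

\subsection{Edge-based and $M$-localized persistent Betti numbers}

Fix $M>0$. An \emph{$M$-local label} assigns to each face $f$ a value $\xi(f)\in\R^2\cup\{\dagger\}$. We require it to be a measurable, translation-invariant function of $f$ and of the pairs $\big(\cx,C(\cx,\vp)\cap(f\oplus B_M)\big)$ whose second entry is nonempty. Let $\UU$ be the family of sets $I_1\times I_2$, where each $I_i$ is $\es$, $\R$, or an open or closed lower half-line. The associated \emph{local count} is
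$$F_n(U):=\#\{f\in\Xi_n\colon\xi(f)\in U\},\qquad U\in\UU.$$
As in \cite{HKR}, the count may instead run over all faces of eccentricity at most $M$, inside the window or not. These are the $f_\s$ that lie in $B_M(x)$ for every $\cx\in\s$. The proofs cover both conventions.

Labelling each $2$-face by $(-\text{inradius},0)$ gives the edge-based persistent Betti numbers $\beta_n^{\mathsf e,M,s}$ of \cite{HKR}, and also their version on $\Xi_n$ with no bound on the eccentricity. Labelling a face by $(b(f),-d(f))$, where $b(f)$ and $d(f)$ are the locally computed birth and death times of the feature it kills, gives the $M$-localized numbers $\beta_{n,q}^{M,b,d}$. The latter label is $2\sqrt pM$-local. Faces that are not to be counted receive the label $\dagger$.

\subsection{Untruncated persistent Betti numbers}

The \emph{circumradius} $\rc(f)$ is the radius of the smallest ball containing $f$, with $\rc(\es):=0$. The \emph{tessellation-adapted filtration} is $K_t:=\{f\in\Xi_n\colon\rc(f)\le t\}$. With homology over $\F_2$, put
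$$\beta_{n,q}^{b,d}:=\operatorname{rank}\big(H_q(K_b)\to H_q(K_d)\big)=\#\{i\colon b_i\le b,\ d_i>d\},$$
where $\{(b_i,d_i)\}_i$ is the persistence diagram in degree $q$. There is no restriction on the shape of the faces or on the extent of the features. We fix $S>0$ and let $\TT:=\{(b,d)\colon0\le b\le d\le S\}$.

\subsection{The generating point process and conditions for the main results}
\label{cond_sec}

Let $\Q$ be a distribution on $[0,\infty)$ with finite moments of all orders, and write $\d\cx:=\d x\,\Q(\d r)$. Let $\Psi$ be a Hamiltonian with $\Psi(\es)<\infty$, and let $\alpha,\tau>0$. For a bounded Borel set $D\su\R^p$, the Gibbs process $\XX_D$ has density proportional to $e^{-\alpha\Psi}$ with respect to the Poisson process in $D$ with intensity measure $\tau\,\d\cx$. Put $\XX_n:=\XX_{W_n}$ and $N_n:=\#\XX_n$. The \emph{add-one cost} of a functional $G$ is $\De_{\cz}G(\vp):=G(\vp\cup\cz)-G(\vp)$. We use the following conditions.

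\begin{enumerate}
\item[(G1)] \emph{Repulsion and finite range.} We have $e^{-\alpha\Psi(\vp\cup\cx)}=\kappa_0(\cx,\vp)e^{-\alpha\Psi(\vp)}$, where $\kappa_0$ is measurable and translation invariant, has values in $[0,1]$, and depends on $\vp$ only through $\vp\cap B_{r_0}(x)$. Moreover, $\int\kappa_0((o,r),\es)\,\Q(\d r)>0$. We put $\kappa:=\tau\kappa_0$.
\item[(G2)] \emph{Spectral gap.} There is $C_{\mathsf P}<\infty$ such that for all activities in a neighborhood of $\tau$, all bounded Borel sets $D$ and all square-integrable $G$,
$$\Var\,G(\XX_D)\le C_{\mathsf P}\,\E\int_D\big(\De_{\cz}G(\XX_D)\big)^2\kappa(\cz,\XX_D)\,\d\cz.$$
\item[(G3)] \emph{Soft core.} For some $C<\infty$, $\kappa_0(\cx,\vp)\ge\exp\big(-C-C\#(\vp\cap B_{r_0}(x))\big)$.
\end{enumerate}

The Hamiltonians of \cite{HKR} satisfy (G1). The constraint $\tau<\tau_0(\Psi)$ imposed there reads $\tau|B_{r_0+1}|\sup\kappa_0<1$, and it implies (G2). For repulsive pair potentials, (G2) holds up to the spectral threshold of \cite{KKO,GJ}. Both facts are verified in Lemma \ref{gap_lem}. For example, the Strauss process in $\R^3$ with interaction parameter $\gamma\in(0,1]$ and independent marks satisfies all three conditions if $\tau(1-\gamma)|B_{r_0}|<11.6$; see \cite[Table 1]{GJ} for this constant.

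\subsection{Asymptotic normality}

For a statistic $G_n$, write $\bar G_n:=n^{-p/2}(G_n-\E G_n)$. Convergence in the space $\ell^\infty$ of bounded functions is understood as in \cite{VW}. It implies convergence of c\`adl\`ag versions in the Skorokhod topology.

\begin{theorem}[Local counts without noise]
\label{loc_thm}
Assume {\rm(G1)} and {\rm(G2)}. For every $M$-local label, $\bar F_n$ converges in distribution in $\ell^\infty(\UU)$ to a tight centered Gaussian process $Z$.
\end{theorem}

\begin{theorem}[Functional asymptotic normality without localization]
\label{main_thm}
Assume {\rm(G1)--(G3)} and let $0\le q\le p-1$. There are deterministic Borel sets $T_1\su T_2\su\cdots\su\TT$ and $C<\infty$ with
\begin{equation}
\label{size_eq}
\big|\{t\in[0,S-a]\colon(t,t+a)\notin T_j\}\big|\le C/j\qquad\text{for all }a\in[0,S],\ j\ge1,
\end{equation}
and a centered Gaussian process $Z$ on $T_\infty:=\bigcup_jT_j$, such that the following hold.
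\begin{enumerate}
\item For every $j$, the process $\bar\beta_{n,q}$ converges in distribution to $Z$ in $\ell^\infty(T_j)$, and $Z$ is uniformly continuous on $T_j$.
\item For every finite Borel measure $\mu$ concentrated on $T_\infty$ and every $1\le k<\infty$, the process $\bar\beta_{n,q}$ converges in distribution to $Z$ in $L^k(\mu)$.
\end{enumerate}
\end{theorem}

By \eqref{size_eq}, part (2) applies to Lebesgue measure on $\TT$ and to length on \emph{every} segment $\{d-b=a\}$. The case $a=0$ is the Betti curve. Integration along the segment shows that, for every $a\in[0,S]$, the excess persistence
$$\sum_i(d_i\wedge S-b_i-a)_+=\int_0^{S-a}\beta_{n,q}^{t,t+a}\,\d t$$
is asymptotically normal.

The proofs show that $\varrho:=\lim n^{-p}\E N_n$ exists. They also show that in both theorems $\bar N_n$ converges jointly with the process to a variable $\NN$, where $(Z,\NN)$ is Gaussian and $\Var\,\NN>0$.

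\begin{theorem}[Fixed number of generators]
\label{can_thm}
Let $m_n=\varrho n^p+O(n^{p-\e})$ be integers, where $\e>0$. Replace $\XX_n$ by the process with density proportional to $e^{-\alpha\Psi}$ with respect to $m_n$ independent uniform points in $W_n$ with independent $\Q$-marks. Center all statistics by their means in this model. Then Theorems \ref{loc_thm} and \ref{main_thm} hold under their respective assumptions, with the limit
$$Z^\circ:=Z-\frac{\Cov(Z,\NN)}{\Var\,\NN}\,\NN.$$
Here the sets $T_j$ and the constant in \eqref{size_eq} may depend on the sequence $(m_n)$.
\end{theorem}

The correction has the form known from Lebowitz, Percus and Verlet \cite{LPV} and, for binomial input, from Penrose and Yukich \cite{PY}.

\section{Concluding remarks}

The theorems give Gaussian limits for tests computed from the tessellation as observed, with a random or a prescribed number of generators. Several questions remain open.

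We do not prove that the untruncated numbers converge uniformly on all of $\TT$, and Theorem \ref{main_thm} says nothing about the null set $\TT\setminus T_\infty$. Our argument cannot exclude a curve of levels at which add-one costs depend on the boundary condition. Hard-core interactions are covered for local counts only, since the proof of Theorem \ref{main_thm} moves a generator freely among the others. We also do not treat periodic boundary conditions or the number of lifetimes above a sharp threshold. As in \cite{HKR}, strict positivity of the limiting variances is not asserted.

\section*{Supplementary material}

Conditions (G1) and (G2) are in force, except that Lemma \ref{gap_lem} assumes only (G1). Constants $C,c>0$ may change from line to line, and $C_k$ may also depend on $k$. The symbol $O(s^{-\infty})$ means $O(s^{-k})$ for every $k$. Configurations are in general position, except while a generator is being moved in Section \ref{key_sec}.

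To prepare for Theorem \ref{can_thm}, we prove Theorems \ref{loc_thm} and \ref{main_thm} when $\XX_n$ has activity $\tau_n=\tau+O(n^{-\e})$, where $0<\e\le1$. The processes $\XX_D$ keep the activity $\tau$. The estimates in Sections \ref{gibbs_sec} and \ref{add_sec} are uniform over activities close to $\tau$, so they apply to both.

\section{Birth-and-death dynamics and concepts of stabilization}

\subsection{Estimates for the Gibbs process}
\label{gibbs_sec}

The Georgii--Nguyen--Zessin formula states that, for measurable $h\ge0$,
\begin{equation}
\label{gnz_eq}
\E\sum_{\cx\in\XX_D}h(\cx,\XX_D\setminus\cx)=\E\int_Dh(\cx,\XX_D)\kappa(\cx,\XX_D)\,\d\cx.
\end{equation}
Since $\kappa\le\tau$, the factorial moment measures are bounded by those of the Poisson process. In particular,
\begin{equation}
\label{poi_eq}
\P\big(\#(\XX_D\cap E)\ge k\big)\le(\tau|E|)^k/k!.
\end{equation}
Let $B_{r_0+1}(w)\su D$, and let $E_1,\dots,E_k\su B_1(w)\times[0,\infty)$ be disjoint. Condition on the configuration outside $B_{r_0+1}(w)$. The probability that this ball contains one generator in each $E_i$ and no others is then at least
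\begin{equation}
\label{ins_eq}
e^{-\tau|B_{r_0+1}|}\int_{E_1\times\cdots\times E_k}\prod_{i\le k}\kappa\big(\cx_i,\{\cx_1,\dots,\cx_{i-1}\}\big)\,\d\cx_1\cdots\d\cx_k.
\end{equation}
Applying this with $k=1$ to disjoint balls gives
\begin{equation}
\label{void_eq}
\P(\XX_D\cap Q=\es)\le Ce^{-c|Q|}\qquad\text{for every cube }Q\su D.
\end{equation}

Consider the birth-and-death process $(\gamma_t)$ in $D$ in which births are proposed at rate $\tau\,\d\cx$, are accepted with probability $\kappa_0$, and die at rate $1$. It is reversible for $\XX_D$, and its Dirichlet form is the expectation on the right-hand side of (G2). So (G2) says that its semigroup satisfies $\Var(P_tG)\le e^{-2t/C_{\mathsf P}}\Var\,G$. The next three lemmas adapt known arguments from \cite{Wu,KKO}, \cite{BCC} and \cite{AS}, respectively.

\begin{lemma}[Spectral gap]
\label{gap_lem}
Condition {\rm(G2)} holds in each of the following cases.
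\begin{enumerate}
\item $\vartheta:=\tau|B_{r_0}|\sup\kappa_0<1$.
\item $\alpha\Psi$ is given by a pair potential $\phi\ge0$ that does not depend on the marks, and $\tau\sup(-\hat g)<1$, where $\hat g$ is the Fourier transform of $g:=1-e^{-\phi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Run the dynamics from two initial states, with the same proposals and acceptance variables and with common points dying together. Each discrepancy dies at rate $1$ and creates new ones at rate at most $\vartheta$. For bounded $G$ this gives
$$|P_tG(\vp)-P_tG(\vp')|\le2\|G\|_\infty e^{-(1-\vartheta)t}\,\#(\vp\triangle\vp').$$
Hence $\Var(P_tG)=O(e^{-2(1-\vartheta)t})$, so the spectral measure of $G-\E G$ is supported in $[1-\vartheta,\infty)$. Bounded functions are dense, so $C_{\mathsf P}\le(1-\vartheta)^{-1}$.

(2) For functions of the locations, the inequality is \cite[Theorem 3.4]{KKO} in the form stated in \cite[Theorem 1.12]{GJ}. For general $G$, condition on the locations. The variance of the conditional mean is bounded by the unmarked inequality and Jensen's inequality. By the Efron--Stein inequality, the expected conditional variance is at most $\E\sum_{\cx\in\XX_D}(G(\XX_D)-G(\XX_D\setminus\cx))^2$. By \eqref{gnz_eq}, this is the Dirichlet form.
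\end{proof}

Put $Q_R:=[-R,R]^p$.

\begin{lemma}[Decay of correlations]
\label{mix_lem}\leavevmode
\begin{enumerate}
\item If $|G|,|G'|\le1$ depend only on $\XX_D\cap E$ and $\XX_D\cap E'$, respectively, then
$$|\Cov(G,G')|\le C(1+|E|+|E'|)e^{-c\,\dist(E,E')}.$$
\item Let $R,s\ge1$ and $Q_{R+s}\su D$. The laws of $\XX_D\cap Q_R$ and $\XX_{Q_{R+s}}\cap Q_R$ differ by at most $CR^{2p}e^{-cs}$ in total variation.
\item Replacing $\tau$ by a nearby $\tau'$ changes the law of $\XX_D$ by at most $C|D||\tau-\tau'|$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For the stationary dynamics,
$$\Cov(G,G')=\Cov(P_tG,P_tG')+\E\,\Cov\big(G(\gamma_t),G'(\gamma_t)\,|\,\gamma_0\big).$$
The first term is at most $e^{-2t/C_{\mathsf P}}$ in modulus. Let $k:=\lfloor\dist(E,E')/(3r_0)\rfloor$, which we may assume positive. Consider sequences of $k$ proposals at decreasing times in $[0,t]$ that start in $E\cup E'$ and have steps of length at most $r_0$. Their expected number is at most $(|E|+|E'|)(\tau t)^k|B_{r_0}|^{k-1}/k!$. For $t=ck$ with small $c$, this is at most $C(|E|+|E'|)e^{-k}$. If there is no such sequence, then $\gamma_t\cap E$ is unchanged when all proposals and initial points farther than $kr_0$ from $E$ are deleted, and likewise for $E'$. The two modified processes are independent given $\gamma_0$. This bounds the second term.

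(2) Remove $D\setminus Q_{R+s}$ from the domain, one lattice unit cube at a time. Each step conditions on a void event of probability at least $e^{-\tau}$. By (1), it changes the law in $Q_R$ by at most $CR^pe^{-cv}$, where $v\ge s$ is the distance from the removed set to $Q_R$. Now sum over the cubes.

(3) The derivative in $\tau$ of the probability of an event is $\tau^{-1}$ times the covariance of its indicator with $\#\XX_D$. Its modulus is at most $|D|$.
\end{proof}

\begin{lemma}[Moment bounds]
\label{mom_lem}
Let $G=G(\XX_D)$ have moments of all orders and put $\Gamma_j:=\int_D|\De_{\cz}G|^j\,\d\cz$. For every power of two $k\ge4$,
$$\|G-\E G\|_k\le C_k\Big(\|\Gamma_2\|_k^{1/2}+\max_{4\le j\le k}(\E\Gamma_j)^{1/j}\Big).$$
\end{lemma}
\begin{proof}
Assume $\E G=0$. Apply (G2) to $G^k$ and use $|\De(G^k)|^2\le C_k(|G|^{2k-2}|\De G|^2+|\De G|^{2k})$. H\"older's inequality gives
$$\|G\|_{2k}^{2k}\le\|G\|_k^{2k}+C_k\big(\|G\|_{2k}^{2k-2}\|\Gamma_2\|_k+\E\Gamma_{2k}\big).$$
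Thus $\|G\|_{2k}\le C_k(\|G\|_k+\|\Gamma_2\|_k^{1/2}+(\E\Gamma_{2k})^{1/(2k)})$. The claim follows by induction, starting from (G2).
\end{proof}

\subsection{Add-one costs}
\label{add_sec}

From now on, $F_W(\vp;u)$ denotes either a local count, with $u\in\UU$, or a persistent Betti number of $\Xi_W(\vp)$, with $u\in\TT$. We put $F_n(u):=F_{W_n}(\XX_n;u)$. For $\s\su\vp$,
\begin{equation}
\label{cut_eq}
f_\s(\vp\cup\cz)\su f_\s(\vp)\su f_\s(\vp\cup\cz)\cup C(\cz,\vp\cup\cz).
\end{equation}
Faces are closed and connected. Hence a face of either tessellation that misses the new cell is a face of both.

\begin{lemma}[Moments of add-one costs]
\label{add_lem}
There are functions $H_W(\cz,\vp)\ge\sup_u|\De_{\cz}F_W(\vp;u)|$ such that
$$\E\int H_W\big((z,r),\XX_D\cap W\big)^k\,\Q(\d r)\le C_k$$
for all $k$, all cubes $W\su D$ and all $z\in W$.
\end{lemma}
\begin{proof}
Let $W^+:=W\oplus B_{2M}$. Let $t$ be the smallest integer $t\ge200(M+r+1)$ such that either $W\su B_t(z)$, or the following two statements hold with $s(y):=\max(t,|y-z|)$:
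\begin{enumerate}
\item[(i)] every $y\in W^+$ has a generator of $\vp$ within distance $s(y)/50$;
\item[(ii)] every $(x,r')\in\vp$ satisfies $r'\le s(x)/50$.
\end{enumerate}
In the second case, let $y\in W^+$ lie in the cell of $(x,r')$, for $\vp$ or for $\vp\cup\cz$. Then $|y-x|\le s(y)/50+r'\le(2s(y)+|y-x|)/50$, so $|y-x|\le s(y)/20$. In particular, the new cell meets $W^+$ only inside $B_{t/20}(z)$. A counted face that is removed, created or relabelled therefore meets $B_{t/10}(z)$, and its generators lie in $B_t(z)$. In the first case all generators lie in $B_t(z)$.

Adding one face to a filtered complex changes a persistent Betti number by at most one. The faces common to both complexes form a subcomplex. So we may take $H_W:=2(2+\#(\vp\cap B_t(z)))^{p+1}$.

If $W\not\su B_t(z)$ and (i) fails at $y$, then $W$ contains an empty cube of side $cs(y)$ within distance $2s(y)$ of $z$. By \eqref{void_eq} and a union bound, this has probability $O(t^{-\infty})$. By \eqref{gnz_eq} and the moments of $\Q$, the same is true for the failure of (ii). Together with \eqref{poi_eq}, this proves the lemma.
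\end{proof}

By Jensen's inequality, $\|\Gamma_j\|_k\le C_{j,k}n^p$ for $G=F_n(u)$. So Lemma \ref{mom_lem} gives
\begin{equation}
\label{mom_eq}
\sup_{n,u}\|\bar F_n(u)\|_k<\infty\qquad\text{for every }k.
\end{equation}

Henceforth $R$ runs through the powers of two above a large constant $R_0$. We put $\ell:=R^\eta$, where $\eta\in(0,1/2]$ is fixed. A configuration $\psi\su Q_{3R}$ is \emph{regular} if all its marks are at most $\ell/10$ and every ball of radius $\ell/10$ centered in $Q_{3R}$ contains one of its generators. A configuration is \emph{tame} if each of its generators $(x,r)$ outside $Q_{3R}$ satisfies $r\le\dist(x,Q_{5R/2})/2$. A tame $\vp$ with $\vp\cap Q_{3R}=\psi$ is a \emph{tame extension} of $\psi$. By \eqref{gnz_eq} and \eqref{void_eq}, for $D\supseteq Q_{3R}$ the process $\XX_D$ is a tame extension of a regular configuration with probability $1-O(R^{-\infty})$.

A pair $(\cz,\psi)$ with $\cz=(z,r)$ is \emph{regular} if $\psi$ is regular, $z\in Q_R$ and $r\le\ell/10$. Then $\psi\cup\cz$ is also regular.

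\begin{lemma}[Boundedness of cells]
\label{cell_lem}
Let $\vp$ be a tame extension of a regular $\psi$. At each $y\in Q_{5R/2}$, the generators of minimal power are the same for $\vp$ and $\psi$, and they lie in $B_{\ell/5}(y)$. If $\cx\in\psi\cap Q_{2R}$, then $C(\cx,\vp)=C(\cx,\psi)\su B_{\ell/5}(x)$.
\end{lemma}
\begin{proof}
At $y$, some generator of $\psi$ has power at most $\ell^2/100$, whereas those of $\vp\setminus\psi$ have power at least $3R^2/16$. A minimizer thus belongs to $\psi$ and satisfies $|y-x|^2\le\ell^2/50$.

Next, let $\cx\in\psi\cap Q_{2R}$ and let $y\in\R^p$ satisfy $|y-x|\ge\ell$. A generator within $\ell/10$ of $x+\ell(y-x)/|y-x|$ has power at most $(|y-x|-0.9\ell)^2<|y-x|^2-\ell^2/100$ at $y$. Hence $C(\cx,\psi)\su B_\ell(x)\su Q_{5R/2}$, and the first assertion applies.
\end{proof}

In particular, for a regular pair, inserting $\cz$ changes $f_\s$ only if $\s\su B_\ell(z)$.

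\subsection{Polynomial stabilization}

Let $\P_R$ be the law of $(\cz,\psi)$, where $\psi=\XX_{Q_{4R}}\cap Q_{3R}$, the location $z$ is uniform in $Q_R$, the mark has law $\Q$, and the three are independent. Let $T$ be a set of indices $u$, equipped with a pseudometric $\rho$ for which $T$ is covered by $C\delta^{-2}$ balls of radius $\delta$, for each $\delta\le1$. Put $A:=(p+1)^2$.

\begin{definition}
The family $F$ \emph{stabilizes polynomially} on $(T,\rho)$ if there are measurable sets $\GG_R(u)$ of pairs $(\cz,\psi)$ with the following properties.
\begin{enumerate}
\item[(S1)] $\sup_{u\in T}\P_R(\GG_R(u)^c)\le CR^{-c}$.
\item[(S2)] Let $\rho(u,v)\le R^{-A}$ and $(\cz,\psi)\in\GG_R(u)\cap\GG_R(v)$. Then $\De_{\cz}F_W(\vp;u)=\De_{\cz}F_{W'}(\vp';v)$ for all cubes $W,W'\supseteq Q_{4R}$ and all tame extensions $\vp\su W$ and $\vp'\su W'$ of $\psi$.
\end{enumerate}
\end{definition}

An arbitrarily small exponent in (S1) suffices for our purposes.

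\begin{proposition}[Consequences of polynomial stabilization]
\label{stab_prop}
Suppose that $F$ stabilizes polynomially on $(T,\rho)$.
\begin{enumerate}
\item The finite-dimensional distributions and covariances of $(\bar F_n,\bar N_n)$ converge to those of a centered Gaussian family, which does not depend on $(\tau_n)$.
\item There is $c>0$ such that $\|\bar F_n(u)-\bar F_n(v)\|_k\le C_k(\rho(u,v)+1/n)^c$ for all $k$ and $u,v\in T$.
\item If $T^n\su T$ are deterministic finite sets of polynomially growing size, then
$$\lim_{\delta\to0}\limsup_{n\to\infty}\E\max\big\{|\bar F_n(u)-\bar F_n(v)|\colon u,v\in T^n,\ \rho(u,v)\le\delta\big\}=0.$$
\end{enumerate}
\end{proposition}
\begin{proof}
Partition $\R^p$ into translates of $Q_R$, called \emph{tiles}. The notions above are applied to each tile by translation, and the concentric translate of $Q_{4R}$ is the \emph{enlargement} of the tile. If the enlargement lies in $W_n$, then by Lemma \ref{mix_lem} the bound (S1) holds for $\XX_n$ with an additional error $CR^{2p}e^{-cR}+CR^pn^{-\e}$.

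\smallskip\noindent{\bf Part (1).}
Group the tiles into cubes $B$ of side $2R^2$, called \emph{blocks}, and put
$$F_n^R(u):=\sum_{B\su W_n}F_B(\XX_n\cap B;u).$$
Apart from a fraction $O(1/R+R^2/n)$ of $W_n$, each tile has its enlargement inside a block $B\su W_n$. For $\cz$ in such a tile, (S2) shows that $F_n(u)$ and $F_n^R(u)$ have the same add-one cost whenever $\XX_n$ is tame and the pair lies in $\GG_R(u)$. Thus (G2), Lemma \ref{add_lem} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{app_eq}
\limsup_{n\to\infty}\Var\big(\bar F_n(u)-\bar F_n^R(u)\big)\le CR^{-c}.
\end{equation}
The same holds for $N_n$ and the number of points in the blocks.

Fix $R$. A linear combination of these block sums has the form $\sum_BY_B$, where $Y_B$ is a polynomially bounded function of $\XX_n\cap B$. By Lemma \ref{mix_lem}(1) and truncation, covariances between products of boundedly many $Y_B$ decay exponentially in the distance between the two groups of blocks. Any $k$ blocks whose union has diameter $s$ split into two groups at distance at least $s/k-C$. Their joint cumulant is a finite sum of covariances between products from the two groups, multiplied by moments; see \cite[Section 5]{BY}. It therefore decays exponentially in $s$, and every cumulant of $\sum_BY_B$ is $O(n^p)$.

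By Lemma \ref{mix_lem}(2) and (3), the law of $\XX_n$ in a bounded set, seen from a point whose distance to $\partial W_n$ diverges, converges in total variation. The limit does not depend on $(\tau_n)$. By uniform integrability and the covariance bound, $n^{-p}\Var\sum_BY_B$ converges. So the normalized block sums are asymptotically normal by the method of cumulants. Now \eqref{app_eq} and \cite[Theorem 3.2]{Bil} prove (1).

\smallskip\noindent{\bf Part (2).}
Let $R$ be the largest power of two not exceeding $\min(\rho(u,v)^{-1/A},n^{\e/(4p)})$. By \eqref{mom_eq}, we may assume $R\ge R_0$. Consider the tiles whose enlargement lies in $W_n$. Let $Y$ be the $\d\cz$-measure of those $\cz$ in these tiles for which the pair is not in $\GG_R(u)\cap\GG_R(v)$. Then $\E Y\le Cn^pR^{-c}$. A new generator affects boundedly many tiles, so the add-one costs of $Y$ are at most $CR^p$. Lemma \ref{mom_lem} gives
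$$\|Y-\E Y\|_k\le C_kR^pn^{p/2}\le C_kn^p/R.$$
The other tiles cover a volume of at most $Cn^p/R$ in $W_n$. The total volume of the tiles for which $\XX_n$ is not tame has $L^k$-norm at most $C_kn^p/R$.

Let $G:=F_n(u)-F_n(v)$, and let $Y'$ be the measure of $\{\cz\colon\De_{\cz}G\ne0\}$. By (S2), $\|Y'\|_k\le C_kn^pR^{-c}$, with $c$ independent of $k$. Since $\Gamma_2\le(Y'\Gamma_4)^{1/2}$, Lemmas \ref{mom_lem} and \ref{add_lem} yield $\|\bar G\|_k\le C_k(R^{-c/4}+n^{-p/4})$. This proves (2).

\smallskip\noindent{\bf Part (3).}
Take $2^{-i}$-nets of $T$ with at most $C4^i$ points, for $i_0:=\lfloor\log_2(1/\delta)\rfloor\le i\le\lceil\log_2n\rceil$. Link each $u\in T^n$ to a nearest point of the finest net, and each net point to a nearest point of the next coarser net. Points at distance at most $\delta$ arrive at points of the coarsest net at distance $O(\delta)$. The expected maximum of $m$ variables is at most $m^{1/k}$ times their largest $L^k$-norm. By (2), the expectation in (3) is therefore at most
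$$C_k\sum_{i\ge i_0}16^{i/k}2^{-ci}+C_k(\#T^n)^{1/k}n^{-c}.$$
It remains to choose $k$ large.
\end{proof}

\section{Proof of Theorem \ref{loc_thm}}
\label{loc_sec}

The noise in \cite{HKR} provides continuity of the label distribution. We avoid the need for continuity by adapting the pseudometric to that distribution.

\begin{proof}[Proof of Theorem \ref{loc_thm}]
Take $\eta=1/2$. For a regular pair $(\cz,\psi)$, consider the labels of the faces $f_\s$ with $\s\su Q_{2R}$, for both $\psi$ and $\psi\cup\cz$. We call them the \emph{inner labels}. By Lemma \ref{cell_lem}, they are the same in every tame extension. Moreover, $\De_{\cz}F_W(\vp;U)$ is determined by the pair and by which inner labels lie in $U$.

For a Borel set $J\su\R$, let $\nu_R(J)$ be the $\P_R$-expected number of coordinates of inner labels in $J$, where irregular pairs contribute zero. Let $\nu_n'(J)$ be the expected number of label coordinates in $J$ among the faces counted in $F_n$. Since $m$ generators give at most $(m+1)^{p+1}$ faces, the total masses are $O(R^{p(p+1)})$ and $O(n^{p(p+1)})$. Hence
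\begin{equation}
\label{nu_eq}
\nu:=\sum_RR^{1-A}\nu_R+\sum_nn^{-A}\nu_n'
\end{equation}
is a finite measure. Put $\rho(I_1\times I_2,I_1'\times I_2'):=\nu(I_1\triangle I_1')+\nu(I_2\triangle I_2')$.

Group the possible factors $I$ according to $\lfloor2\nu(I)/\delta\rfloor$, and take the intersection and the union of each group. This gives $C\delta^{-2}$ \emph{brackets} $U^-\su U^+$ with $\rho(U^-,U^+)\le\delta$, such that every $U\in\UU$ lies between the ends of one of them. In particular, $(\UU,\rho)$ has the required covering numbers.

For $U=I_1\times I_2$, let $J_i$ be the union of all sets $I_i\triangle I'$ with $\nu(I_i\triangle I')\le R^{-A}$. These sets form two nested families of intervals, so $\nu(J_i)\le2R^{-A}$. Let $\GG_R(U)$ consist of the regular pairs with no inner label coordinate in $J_1\cup J_2$. Then (S2) holds, and
$$\P_R(\GG_R(U)^c)\le O(R^{-\infty})+\nu_R(J_1\cup J_2)\le C/R.$$
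Thus Proposition \ref{stab_prop} applies.

Let $T^n$ be the set of ends of the brackets for $\delta=n^{-A}$. By \eqref{nu_eq}, $\E[F_n(U^+)-F_n(U^-)]\le1$ for each of them. So $U^-\su U\su U^+$ implies
$$\bar F_n(U^-)-n^{-p/2}\le\bar F_n(U)\le\bar F_n(U^+)+n^{-p/2}.$$
Proposition \ref{stab_prop}(3) now gives
\begin{equation}
\label{equi_eq}
\lim_{\delta\to0}\limsup_{n\to\infty}\E\sup_{\rho(u,v)\le\delta}|\bar F_n(u)-\bar F_n(v)|=0.
\end{equation}
On a totally bounded index set, \eqref{equi_eq} and convergence of the finite-dimensional distributions imply convergence in $\ell^\infty$ to a tight limit with uniformly $\rho$-continuous paths \cite[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{VW}.
\end{proof}

\section{Proof of Theorem \ref{main_thm}}

We assume (G3) from now on in this section. We first express the persistent Betti numbers through matrices in which faces of small circumradius play no role. We then encode the influence of a box on its exterior in a vector space of surface-order dimension.

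Subdivide $W$ by intersecting the faces of the tessellation with the faces of the cube $W$, including $W$ itself. This gives a contractible polytopal complex $K_\infty$. Give \emph{level} $\infty$ to its faces that meet $\partial W$. The others form $\Xi_W(\vp)$, and their level is the circumradius. For $0\le b\le d\le\infty$ with $b<\infty$, consider the incidence matrix whose rows are the $(k-1)$-faces of level $>b$ and whose columns are the $k$-faces of level $\le d$. Let $\rk_k(b,d)$ be its rank. Columns of level $\le b$ vanish, so this is the rank of the $k$th boundary map of the pair $(K_d,K_b)$. Let $n_k(t)$ be the number of $k$-faces of level $>t$.

\begin{lemma}[Rank formula]
\label{rank_lem}
If $K_b\ne\es$, then
$$\beta_q^{b,d}=\one\{q=0\}+n_{q+1}(d)-\rk_{q+1}(b,\infty)+\rk_{q+1}(b,d)-\rk_{q+2}(d,\infty).$$
\end{lemma}
\begin{proof}
Since $K_\infty$ is contractible, the long exact sequence shows that $\beta_q^{b,d}-\one\{q=0\}$ is the rank of $H_{q+1}(K_\infty,K_b)\to H_{q+1}(K_\infty,K_d)$. The $(q+1)$-cycles of $(K_\infty,K_b)$ form a space of dimension $n_{q+1}(b)-\rk_{q+1}(b,\infty)$. Those that vanish modulo $K_d$ are the cycles of $(K_d,K_b)$, which have dimension $n_{q+1}(b)-n_{q+1}(d)-\rk_{q+1}(b,d)$. The image modulo $K_d$ contains all boundaries of $(K_\infty,K_d)$, which have dimension $\rk_{q+2}(d,\infty)$. Subtract the last two dimensions from the first.
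\end{proof}

Fix $1\le k\le p$ and a regular $\psi$. For $\s\su\psi\cap Q_{2R}$ put $\lambda_\s:=\rc(f_\s(\psi))$; these are the \emph{inner levels}. An \emph{inner column} is any subset of $\psi\cap Q_{2R}$ of size $p+1-k$, and an \emph{inner row} is any subset of size $p+2-k$. We do not require $f_\s\ne\es$. Let $\JJ$ be the set of inner columns of diameter at most $\ell$ whose locations all lie within distance $\ell$ of $\partial Q_{2R}$. Let $V_k(\psi;b,d)$ be the space of $\F_2$-vectors $v$, indexed by the inner columns, that satisfy
\begin{equation}
\label{con_eq}
v_\s=0\ \text{ for inner columns with }\lambda_\s>d,\qquad\sum_{\s\subset\s'}v_\s=0\ \text{ for inner rows with }\lambda_{\s'}>b.
\end{equation}
The \emph{boundary space} $L_k(\psi;b,d)$ is the projection of $V_k(\psi;b,d)$ to $\F_2^{\JJ}$. Inserting a generator in $Q_R$ does not change $\JJ$. We call a pair $(\cz,\psi)$ \emph{$(k,b,d)$-silent} if it is regular and
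$$L_k(\psi\cup\cz;b,d)=L_k(\psi;b,d).$$

\begin{lemma}[Silent pairs]
\label{sil_lem}
Let $(\cz,\psi)$ be $(k,b,d)$-silent. For every cube $W\supseteq Q_{4R}$ and every tame extension $\vp\su W$, the add-one cost of $\rk_k(b,d)$ at $(\cz,\vp)$ equals the add-one cost at $(\cz,\psi)$ of
$$\#\{\text{inner columns with }\lambda_\s\le d\}-\dim V_k(\,\cdot\,;b,d).$$
\end{lemma}
\begin{proof}
Append to the incidence matrix a zero column for each inner column with $f_\s=\es$. This does not change the rank. Call the rows and columns that are not inner \emph{outer}. An inner row is incident only to inner columns. If an outer row $f_{\s'}$ is incident to an inner column $\s$, then $\s'$ has diameter at most $\ell$ by Lemma \ref{cell_lem}, and it has a location outside $Q_{2R}$. Thus $\s\in\JJ$.

A vector in the kernel is therefore a pair $(v,w)$, where $v\in V_k$, the vector $w$ is indexed by the outer columns, and the outer rows annihilate $(v|_\JJ,w)$. So the nullity equals $\dim V_k-\dim L_k$ plus a term that depends only on $L_k$ and on the outer rows and columns. Inserting $\cz$ changes none of these, so the nullity changes by as much as $\dim V_k$. The rank is the number of columns minus the nullity.
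\end{proof}

The following bound is the core of the paper. We state it now and prove it in Section \ref{key_sec}.

\begin{proposition}[Most pairs are silent]
\label{key_prop}
For every sufficiently small $\eta>0$ there are $C,c>0$ such that, for all $1\le k\le p$ and $a\in[0,\infty]$,
$$\int_0^S\P_R\big((\cz,\psi)\text{ is not }(k,t,t+a)\text{-silent}\big)\,\d t\le CR^{-c}.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main_thm}]
Let $\rho$ be the maximum distance on $\TT$. Let $\GG_R(b,d)$ consist of the pairs with the following two properties.
\begin{itemize}
\item The pair is silent for $(q+1,b,\infty)$, for $(q+1,b,d)$ and, if $q+2\le p$, for $(q+2,d,\infty)$.
\item No inner level of $\psi$ or $\psi\cup\cz$ is within $R^{-A}$ of $b$ or $d$.
\end{itemize}
For a regular pair, $K_b$ contains a vertex both before and after the insertion. Also, $\rk_{p+1}=0$, and the add-one cost of $n_{q+1}(d)$ involves only inner levels. By Lemmas \ref{rank_lem} and \ref{sil_lem}, on $\GG_R(b,d)$ the add-one cost of $\beta_q^{b,d}$ is determined by the pair and by which inner levels exceed $b$ and $d$. This proves (S2).

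Put $\pi_R(b,d):=\P_R(\GG_R(b,d)^c)$. The expected number of distinct inner levels is $O(R^{p(p+1)})$. Together with Proposition \ref{key_prop}, this gives $c_0>0$ such that
$$\sup_{a\le S}\int_0^{S-a}\pi_R(t,t+a)\,\d t\le CR^{-2c_0}.$$
Let $\nu$ be the measure \eqref{nu_eq} for the label $\xi(f)=(\rc(f),0)$, and let $I_n(t):=[t-n^{-A-2},t+n^{-A-2}]$. Define
$$\Theta(b,d):=\sum_RR^{c_0}\pi_R(b,d)+\sum_nn^A\big(\nu(I_n(b))+\nu(I_n(d))\big),\qquad T_j:=\{u\in\TT\colon\Theta(u)\le j\}.$$
Recall that $R$ runs through powers of two, and note that $\int\nu(I_n(t))\,\d t=2n^{-A-2}\nu(\R)$. So the integrals of $\Theta$ along the segments $\{d-b=a\}$ are uniformly bounded, and Markov's inequality gives \eqref{size_eq}. On $T_j$ we have $\pi_R\le jR^{-c_0}$, which is (S1).

\smallskip\noindent{\bf Part (1).}
Let $\mathcal C_n(I)$ be the number of faces of $\Xi_n$ with circumradius in $I$. Each face causes at most one birth or death. Hence, if $u=(b,d)\in T_j$ and $\rho(u,v)\le n^{-A-2}$, then
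$$|\beta_{n,q}^u-\beta_{n,q}^v|\le\mathcal C_n(I_n(b))+\mathcal C_n(I_n(d)).$$
By \eqref{nu_eq}, the right-hand side has mean at most $j$. Each summand is an increment of a local count between two sets of $\UU$ at distance at most $jn^{-A}$. By \eqref{equi_eq} for this local count, the supremum of the right-hand side over $T_j$ has mean $o(n^{p/2})$.

Now apply Proposition \ref{stab_prop}(3) to an $n^{-A-2}$-net of $T_j$. It follows that $\bar\beta_{n,q}$ satisfies \eqref{equi_eq} on $(T_j,\rho)$. With Proposition \ref{stab_prop}(1), we conclude as in Section \ref{loc_sec}.

\smallskip\noindent{\bf Part (2).}
By part (1), $\bar\beta_{n,q}\one_{T_j}$ converges to $Z\one_{T_j}$ in $L^k(\mu)$. By \eqref{mom_eq},
$$\sup_n\E\|\bar\beta_{n,q}\one_{\TT\setminus T_j}\|_{L^k(\mu)}^k\le C_k\,\mu(\TT\setminus T_j).$$
The same bound holds for $Z$, whose variances are bounded. It tends to zero as $j\to\infty$, so \cite[Theorem 3.2]{Bil} completes the proof.
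\end{proof}

\subsection{Proof of Proposition \ref{key_prop}}
\label{key_sec}

The boundary space increases with $t$, so only a surface-order number of faces can make it jump. Moving a generator changes the levels continuously and matters only through these few faces. We move the new generator to a place where its cell is tiny, and remove it there.

Fix $k$ and $a$. For regular configurations that agree outside $Q_R$, define the pseudometric
$$\dd(\psi,\psi'):=\big|\{t\in[0,S]\colon L_k(\psi;t,t+a)\ne L_k(\psi';t,t+a)\}\big|.$$
The \emph{elements} of $\psi$ are its inner rows and, if $a<\infty$, its inner columns. Put $\theta_e:=\lambda_e$ for a row and $\theta_e:=\lambda_e-a$ for a column. Each element $e$ imposes one constraint in \eqref{con_eq}, which is lifted when $t\ge\theta_e$.

Lift the constraints one at a time in order of increasing $\theta_e$, breaking ties lexicographically by the sorted lists of locations. Call $e$ \emph{pivotal} if lifting its constraint enlarges the projection to $\F_2^\JJ$. By counting dimensions,
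\begin{equation}
\label{piv_eq}
\#\{\text{pivotal elements}\}\le\#\JJ.
\end{equation}
For two assignments $\lambda,\lambda'$ of levels to the same elements, the corresponding boundary spaces satisfy
\begin{equation}
\label{lip_eq}
\dd\le\sum_e|\lambda_e-\lambda_e'|.
\end{equation}
Indeed, they can differ at $t$ only if $t$ lies between $\theta_e$ and $\theta_e'$ for some $e$. If the two assignments induce the same order, the lifted sets are initial segments of that order. In this case the sum in \eqref{lip_eq} may be restricted to the pivotal elements.

Fix a regular $\psi$ and a mark $r\le\ell/10$. We regard the inner levels of $\psi\cup\cz$ as functions of $z\in Q_R$. They are semialgebraic by the Tarski--Seidenberg theorem, and hence continuously differentiable outside a closed semialgebraic set of dimension less than $p$ \cite[Chapter 2]{BCR}. Put
$$g(\cz):=\sum_{e\text{ pivotal for }\psi\cup\cz}|\nabla_z\lambda_e|.$$

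\begin{lemma}[Moving a generator]
\label{path_lem}
For almost every axis-parallel line and all points $z,z'\in Q_R$ on it,
$$\dd\big(\psi\cup(z,r),\psi\cup(z',r)\big)\le\int_{[z,z']}g.$$
\end{lemma}
\begin{proof}
The \emph{lift} of a generator $(x,r')$ is $(x,|x|^2-r'^2)\in\R^{p+1}$. Generators have equal power at $y$ exactly when their lifts lie on the graph of an affine function with gradient $2y$. Let $\Sigma$ consist of the locations of $\psi$ and of all $z$ for which the lift of $\cz$ lies in the affine hull of at most $p$ lifts from $\psi$. For each such hull, $z$ is confined to a point or a sphere in an affine subspace of dimension at most $p-1$. So $\Sigma$ has dimension at most $p-2$, and almost every line avoids it. For $z\notin\Sigma$, any $p+1$ or fewer lifts from $\psi\cup\cz$ are affinely independent.

We claim that every $\lambda_\s$ is continuous at every $z\notin\Sigma$. The sets $f_\s$ are uniformly bounded by Lemma \ref{cell_lem}, and they are defined by conditions that are closed in $(y,z)$. Hence $\lambda_\s$ is upper semicontinuous, which settles the case $\lambda_\s=0$.

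Otherwise, $f_\s$ has positive dimension. Let $y$ be in its relative interior, and let $\bar\s\supseteq\s$ be the set of generators of minimal power at $y$. Differences of powers are affine, so these generators have minimal power throughout $f_\s$. Their lifts thus lie in two distinct non-vertical hyperplanes. It follows that $\#\bar\s\le p$ and that the locations in $\bar\s$ are affinely independent. So the linear equations for equal power with respect to $\bar\s$ have full rank. After a small change of $z$, they still have a solution close to $y$. All other generators have strictly larger power there, so this solution belongs to the perturbed $f_\s$. Since the relative interior is dense in $f_\s$, the function $\lambda_\s$ is lower semicontinuous. This proves the claim.

By semialgebraicity, almost every line splits into finitely many intervals on whose interiors the levels are continuously differentiable and the order of the elements is constant. Inside each interval, the asserted bound follows from the pivotal version of \eqref{lip_eq}. By the claim and \eqref{lip_eq}, it extends to the endpoints. Now add up the intervals.
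\end{proof}

Let $\EE_R$ be the event that $\psi$ is regular and every ball of radius $r_0$ contains at most $\log\ell$ generators. By \eqref{poi_eq}, $\P_R(\EE_R^c)=O(R^{-\infty})$. In the rest of this section, $\ell^C$ denotes a power of $\ell$ whose exponent does not depend on $\eta$ or $a$; constant factors are absorbed by increasing $R_0$. On $\EE_R$, a ball of radius $2\ell$ contains at most $\ell^C$ generators and elements, and $\#\JJ\le\ell^CR^{p-1}$. By (G3), we also have $\kappa(\cz,\psi)\ge\ell^{-C}$ for $z\in Q_R$.

\begin{lemma}[Gradient bound]
\label{grad_lem}
With $\psi=\XX_{Q_{4R}}\cap Q_{3R}$,
$$\E\Big[\one_{\EE_R}\int_{Q_R}\one\{r\le\ell/10\}\,g(\cz)\,\d\cz\Big]\le\ell^CR^{p-1/3}.$$
\end{lemma}
\begin{proof}
For almost every $z$, the configuration $\psi\cup\cz$ is in general position. Small changes of $z$ then preserve the face structure and move only the vertices $v$ of the cell of $\cz$. The circumradius is $1$-Lipschitz for the Hausdorff distance. Hence $|\nabla_z\lambda_e|\le\max_v\|\nabla_zv\|$, and $\nabla_z\lambda_e=0$ unless $e\su B_\ell(z)$. Let $\mathsf{Piv}(z,\psi)$ be the number of pivotal elements of $\psi$ contained in $B_\ell(z)$. On $\EE_R$,
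\begin{equation}
\label{split_eq}
g(\cz)\le R^{2/3}\,\mathsf{Piv}(z,\psi\cup\cz)+\ell^C\sum_v\|\nabla_zv\|\,\one\{\|\nabla_zv\|>R^{2/3}\}.
\end{equation}

For the first term, the lower bound on $\kappa$ and \eqref{gnz_eq} give
$$\E\Big[\one_{\EE_R}\int_{Q_R}\one\{r\le\ell/10\}\,\mathsf{Piv}(z,\psi\cup\cz)\,\d\cz\Big]\le\ell^C\,\E\sum_{\substack{\cz\in\psi\cap Q_R\\ r\le\ell/10}}\one\{\psi\setminus\cz\in\EE_R\}\,\mathsf{Piv}(z,\psi).$$
If some summand is nonzero, then $\psi$ is regular, $\#\JJ\le\ell^CR^{p-1}$, and each pivotal element is counted at most $\ell^C$ times. By \eqref{piv_eq}, the right-hand side is at most $\ell^CR^{p-1}$.

For the second term, fix $r$ and $\psi\in\EE_R$. Each vertex $v$ is determined by $\cz$ and a set $\omega\su\psi\cap B_\ell(z)$ of $p$ generators. As $z$ varies in $Q_R$, at most $\ell^CR^p$ sets $\omega$ occur. Fix one, and let $\mathbf n$ be a unit normal of the hyperplane spanned by its locations. The points of equal power for $\omega$ form a line $v_0+s\mathbf n$, with $v_0$ in that hyperplane. The power along the line is $h_0+s^2$ for a constant $h_0$. Write $z=v_0+w+\zeta\mathbf n$ with $w\perp\mathbf n$. Then $v=v_0+s\mathbf n$, where
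\begin{equation}
\label{vert_eq}
2s\zeta=|w|^2+\zeta^2-r^2-h_0.
\end{equation}
Differentiation gives $\nabla_zs=(z-v)/\zeta$.

If $v$ is a vertex of the cell, then $|z-v|$, $|w|$ and $|s|$ are at most $\ell$ by Lemma \ref{cell_lem}. In particular, $\|\nabla_zv\|\le\ell/|\zeta|$. For fixed $\zeta$, equation \eqref{vert_eq} confines $|w|^2$ to an interval of length $4\ell|\zeta|$. It thus confines $w$ to a set of $(p-1)$-dimensional volume at most $C\ell^{p-2}(\ell|\zeta|)^{1/2}$. So the contribution of $\omega$ to the integral over $z$ of the sum in \eqref{split_eq} is at most
$$C\int_0^{\ell R^{-2/3}}\frac\ell\zeta\,\ell^{p-2}(\ell\zeta)^{1/2}\,\d\zeta\le C\ell^pR^{-1/3}.$$
Summing over $\omega$ completes the proof.
\end{proof}

It remains to find places where a generator can be removed cheaply. Define $\delta$ by $\delta^{-p-(p+1)(2p+3)}=R^{1/6}$. Partition $Q_R$ into congruent cubes whose side $h$ lies between $\delta^{-2p-3}$ and $2\delta^{-2p-3}$. Then $\delta^{-p}h^{p+1}\le CR^{1/6}$. Let $r_*:=\sup\{r\colon\Q([r,\infty))\ge\delta\}$, so that
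$$\Q([r_*,\infty))\ge\delta\ge\Q((r_*,\infty)).$$
Put $\delta':=\delta/(4\sqrt p)$, and let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis. We call $B_{\delta'}(w)$ a \emph{trap} if each of the $2p$ balls $B_{\delta'}(w\pm\delta\mathbf e_i)$ contains a generator of $\psi$ with mark at least $r_*$.

\begin{lemma}[Removing a generator]
\label{trap_lem}\leavevmode
\begin{enumerate}
\item With probability $1-O(R^{-\infty})$, every cube of the partition contains a trap.
\item If $\psi\in\EE_R$, the point $z'\in Q_R$ lies in a trap, and $r\le\min(r_*,\ell/10)$, then $\dd(\psi,\psi\cup(z',r))\le\ell^C\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Each cube contains $ch^p$ disjoint balls $B_{r_0+1}(w)$. Given the configuration outside one of them, $B_{\delta'}(w)$ is a trap with probability at least $c\delta^{2p(p+1)}$, by \eqref{ins_eq} and (G3). So the cube has no trap with probability at most $\exp(-c\delta^{-p})$. Take a union bound over the cubes.

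(2) Put $\cz':=(z',r)$ and let $y$ lie in its cell. The $2p$ generators around the trap have marks at least $r$. Each of their locations $x$ thus satisfies $|y-z'|\le|y-x|$, that is,
$$\langle y-z',x-z'\rangle\le|x-z'|^2/2\le2\delta^2.$$
Choose $i$ and the sign so that $\langle y-z',\pm\mathbf e_i\rangle\ge|y-z'|/\sqrt p$. For the corresponding $x$, the left-hand side is at least $|y-z'|\delta/(2\sqrt p)$. Hence the cell lies in $B_{4\sqrt p\delta}(z')$.

In particular, $\lambda_\s\le C\delta$ if $\cz'\in\s$. Now let $\s\su\psi$. If the insertion empties $f_\s$, then $f_\s$ was contained in the new cell. If it changes $f_\s$ without emptying it, then the new face meets the new cell, by \eqref{cut_eq} and connectedness. It is then within Hausdorff distance $C\delta$ of the old face. So every level changes by at most $C\delta$, and only the at most $\ell^C$ elements in $B_\ell(z')$ are affected.

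Finally, extend the levels of $\psi$ by giving level $0$ to all sets containing $\cz'$. For $t\ge0$ this does not alter the boundary space of $\psi$: the new rows impose no constraint, and the new columns occur only in these rows and are not in $\JJ$. Now \eqref{lip_eq} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key_prop}]
Suppose that $\psi\in\EE_R$, that every cube of the partition contains a trap, and that $r\le\min(r_*,\ell/10)$. This fails with probability at most $\delta+O(R^{-\infty})$.

Let $Q'$ be one of the cubes. Join $z,z'\in Q'$ by changing one coordinate at a time. Apply Lemma \ref{path_lem} to each of the $p$ steps, extending the integral to the full chord of $Q'$. Fubini's theorem gives
$$\int_{Q'}\int_{Q'}\dd\big(\psi\cup(z,r),\psi\cup(z',r)\big)\,\d z\,\d z'\le ph^{p+1}\int_{Q'}g((z,r))\,\d z.$$
Use the triangle inequality with $z'$ averaged over a trap in $Q'$, which has volume $c\delta^p$. Lemma \ref{trap_lem}(2) and summation over the cubes yield
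$$\int_{Q_R}\dd\big(\psi,\psi\cup(z,r)\big)\,\d z\le\ell^C\delta|Q_R|+CR^{1/6}\int_{Q_R}g((z,r))\,\d z.$$
Integrate over $r$ and $\psi$, divide by $|Q_R|$ and apply Lemma \ref{grad_lem}. The integral in the proposition is then at most
$$C\delta+\ell^C\big(\delta+R^{-1/6}\big).$$
Here $\delta$ is a fixed negative power of $R$, and $\ell^C=R^{C\eta}$ with an exponent $C$ that does not depend on $\eta$. For small $\eta$, this is the claim.
\end{proof}

\section{Proof of Theorem \ref{can_thm}}

We may assume $\e\le1$. For any activity, the process in Theorem \ref{can_thm} is $\XX_n$ conditioned on $N_n=m_n$. We first choose the activity so that $\E N_n=m_n$.

Put $\Lambda_n:=\int_{W_n}\kappa(\cz,\XX_n)\,\d\cz$. By \eqref{gnz_eq},
$$\E[(N_n-\Lambda_n)G]=\E\int_{W_n}\De_{\cz}G\;\kappa(\cz,\XX_n)\,\d\cz.$$
The choices $G=1$ and $G=N_n$ give $\E\Lambda_n=\E N_n=\Cov(N_n-\Lambda_n,N_n)$. This quantity is at least $cn^p$ by \eqref{ins_eq}. Since $|\De_{\cz}\Lambda_n|\le C$, the choice $G=N_n-\Lambda_n$ gives
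\begin{equation}
\label{inn_eq}
\E(N_n-\Lambda_n)^2\le Cn^p.
\end{equation}
The Cauchy--Schwarz inequality yields $\Var\,N_n\ge cn^p$, uniformly over activities close to $\tau$. In particular, $\Var\,\NN>0$.

At activity $\tau$, Lemma \ref{mix_lem}(2) shows that $\int\E\kappa((z,r),\XX_n)\,\Q(\d r)$ differs from a constant $\varrho$ by at most $Ce^{-c\,\dist(z,\partial W_n)}$. Thus $\E N_n=\varrho n^p+O(n^{p-1})$. The derivative of $\E N_n$ with respect to the logarithm of the activity is $\Var\,N_n$. So for large $n$ there is $\tau_n=\tau+O(n^{-\e})$ at which $\E N_n=m_n$.

We use this activity from now on. The preceding sections apply to it. In the case of Theorem \ref{main_thm}, we intersect the resulting sets $T_j$ with those for the constant activity $\tau$, which preserves \eqref{size_eq} with a larger constant.

\begin{lemma}[Conditioning on the number of generators]
\label{cond_lem}
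Fix $C_1$. Let $\mathcal H_n$ be the class of functionals $G$ with $\|G(\XX_n)\|_4\le C_1$ and $|\De_{\cz}G|\le C_1n^{-p/2}H_{W_n}(\cz,\cdot)$. There is $C$ such that, for every $\delta\in(0,1]$,
$$\limsup_{n\to\infty}\sup_{G\in\mathcal H_n}\Big|\E[G\,|\,N_n=m_n]-\E\big[G\,\big|\,|\bar N_n|\le\delta\big]\Big|\le C\delta^{1/4}.$$
Moreover, $|\E[G\,|\,N_n=m_n]|\le C$ for large $n$ and all $G\in\mathcal H_n$.
\end{lemma}
\begin{proof}
Put $e_G(m):=\E[G\one\{N_n=m\}]$. By \eqref{gnz_eq},
$$(m+1)\big(e_G(m+1)-e_G(m)\big)=\E\Big[\one\{N_n=m\}\Big(G(\Lambda_n-N_n-1)+\int_{W_n}\De_{\cz}G\;\kappa(\cz,\XX_n)\,\d\cz\Big)\Big].$$
Let $I$ be the set of integers within $\delta n^{p/2}$ of $m_n$. For large $n$ and $m\in I$ we have $m\ge cn^p$. Hence
$$|e_G(m+1)-e_G(m)|\le Cn^{-p/2}\E[Y\one\{N_n=m\}],$$
where
$$Y:=n^{-p/2}|G||\Lambda_n-N_n-1|+n^{-p}\int_{W_n}H_{W_n}(\cz,\XX_n)\,\d\cz.$$
By \eqref{inn_eq}, Lemma \ref{add_lem} and H\"older's inequality, $\|Y\|_{4/3}\le C$. Sum the increments, apply H\"older's inequality again, and average over $I$. This gives
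\begin{equation}
\label{llt_eq}
n^{p/2}\Big|e_G(m_n)-\frac1{\#I}\E\big[G\one\{|\bar N_n|\le\delta\}\big]\Big|\le C\,\P(|\bar N_n|\le\delta)^{1/4}.
\end{equation}
As $n\to\infty$, the right-hand side tends to a limit of at most $C\delta^{1/4}$, and $n^{-p/2}\#I\to2\delta$. Taking $G$ constant and letting $\delta\to0$ shows that $n^{p/2}\P(N_n=m_n)\to(2\pi\Var\,\NN)^{-1/2}$. Taking $\delta=1$ shows that $n^{p/2}e_G(m_n)$ is bounded. Both assertions now follow by comparing \eqref{llt_eq} for $G$ with \eqref{llt_eq} for a constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{can_thm}]
Let $T=\UU$ or $T=T_j$, according to the case. For the moment, $\bar F_n$ remains centered by the unconditional mean. By Lemma \ref{add_lem}, inserting $\cz$ changes $\bar F_n$ by at most $n^{-p/2}H_{W_n}$ in the supremum norm. With \eqref{mom_eq}, this shows that Lemma \ref{cond_lem} applies to each functional $G$ used below.

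First, let $G$ be a bounded Lipschitz function of finitely many values $\bar F_n(u)$. Write $Z$ as $Z^\circ$ plus a multiple of $\NN$, and note that $Z^\circ$ is independent of $\NN$. Letting $n\to\infty$ and then $\delta\to0$ in Lemma \ref{cond_lem} shows that the conditional finite-dimensional distributions converge to those of $Z^\circ$.

Second, let $G:=1\wedge\sup_{\rho(u,v)\le\delta'}|\bar F_n(u)-\bar F_n(v)|$, with $u,v\in T$. Then
$$\limsup_{n\to\infty}\E[G\,|\,N_n=m_n]\le C\delta^{-1}\limsup_{n\to\infty}\E G+C\delta^{1/4}.$$
Let $\delta'\to0$, using \eqref{equi_eq}, and then $\delta\to0$. This proves asymptotic equicontinuity under the conditional law, and hence convergence in $\ell^\infty(T)$. The same inequality for $G:=1\wedge\|\bar\beta_{n,q}\one_{\TT\setminus T_j}\|_{L^k(\mu)}$, with $j\to\infty$ in place of $\delta'\to0$, gives convergence in $L^k(\mu)$.

Finally, we change the centering by taking $G:=\bar F_n(u)$. By \eqref{mom_eq} and the symmetry of the Gaussian limit,
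$$\E\big[\bar F_n(u)\,\big|\,|\bar N_n|\le\delta\big]\longrightarrow\E\big[Z(u)\,\big|\,|\NN|\le\delta\big]=0.$$
This convergence is uniform on $T$, by Proposition \ref{stab_prop}(2) and total boundedness. Lemma \ref{cond_lem} then shows that $\E[\bar F_n(u)\,|\,N_n=m_n]\to0$ uniformly on $T$. For the persistent Betti numbers, these conditional means are also bounded on $\TT$, so they tend to zero in $L^k(\mu)$. Centering by the conditional mean therefore gives the same limits.
\end{proof}

\end{document}
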